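\documentclass[11pt]{article}
\usepackage[margin=1.05in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\TT}{\mathbb{T}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\loss}{\mathcal{E}}
\newcommand{\Cs}{\mathcal{C}^s}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\tp}{^{\intercal}}

\title{Sharp Rates for Diffusion Identification\\ from Total Quadratic Variation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The noise of a stochastic dynamical system can be learned without knowing its drift, by matching the total quadratic variation of each observed trajectory. This reduces a whole trajectory to one matrix equation. We determine how well $M$ such equations identify a state-dependent covariance, for periodic elliptic diffusions in dimension $D$. Over a H\"older--Zygmund ball of smoothness $s$, the worst minimizer of the loss has $L^2$ error of exact order $M^{-s/D}$ if $D<2s+2$, $M^{-s/D}(\log M)^{s/(s+1)}$ if $D=2s+2$, and $M^{-s^2/((s+1)(D-2))}$ if $D>2s+2$. The loss therefore overfits in high dimension, although the data are exact. On a Fourier space it does not: $n$ modes are learned stably from $O(n)$ trajectories, with no logarithmic oversampling, and the rate $M^{-s/D}$ is attained in every dimension.
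\end{abstract}

\section{Introduction}\label{sec:intro}
A stochastic differential equation (SDE)
\[
\mathrm{d}x_t=f(x_t)\dd t+\sigma(x_t)\dd w_t
\]
has two unknowns, the drift $f$ and the noise covariance $\Sigma=\sigma\sigma\tp$. Quadratic variation separates them, since $[x,x]_0^T=\int_0^T\Sigma(x_t)\dd t$ whatever the drift is. The noise-aware framework of Guo, Cialenco and Zhong \cite{GCZ} is built on this identity. Its first stage estimates $\Sigma$ by minimizing
\begin{equation}\label{eq:loss}
\loss(\tilde\Sigma)=\E\Big\|[x,x]_0^T-\int_0^T\tilde\Sigma(x_t)\dd t\Big\|_F^2 ,
\end{equation}
and its second stage uses the estimate to weight a likelihood for $f$. The convergence theorem of \cite{GCZ} concerns the second stage and takes $\Sigma$ as known.

In \eqref{eq:loss} the square stands outside the time integral. A trajectory therefore reports the total noise it has accumulated, without saying where that noise arose. Minimizing the loss is a tomography problem in which the rays are diffusion paths. We ask the resulting question: \emph{how far from the truth can a covariance be if it reproduces the total quadratic variation of all $M$ trajectories?}

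We answer it up to constants, for every smoothness $s$ and dimension $D$. Below the critical dimension $2s+2$, the $M$ totals are as informative as the best possible $M$ linear measurements. At the critical dimension a power of $\log M$ is lost, and above it a power of $M$. For Lipschitz covariances and large $D$, about half of the exponent is lost. Selecting the smoothest minimizer does not help. Minimizing the same loss over a Fourier space of dimension proportional to $M$ restores the rate in every dimension.

Section~\ref{sec:model} gives the model. Section~\ref{sec:learn} defines the estimators and states the theorems. Section~\ref{sec:ex} applies them to Lipschitz classes and to least-seminorm fitting, and Section~\ref{sec:concl} lists the limitations. The proofs are in the appendices.

\subsection{Related Works}
Rates for nonparametric diffusion estimation are known when the individual increments are used, see \cite{Ella,RLYR,NN}. The neural network implementation in \cite{GCZ} also fits individual increments. Such estimators use much more of the data than \eqref{eq:loss}, and their analysis does not apply to it. Integrals along trajectories serve as measurements in occupation kernel methods \cite{RRKJ,WLJ}. We know of no earlier rate for recovering a function from its integrals along independent diffusion paths.

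In information-based complexity, the quantity we study is the radius of random information; see the surveys \cite{SU,KU}. Sharp orders are known for Gaussian measurements \cite{HKNPU} and for random point values \cite{KS}. For point values, the $L^2$ radius of a H\"older ball is $M^{-s/D}$ in every dimension, so the transition found here has no counterpart there.

For least squares in an $n$-dimensional space, the usual matrix Chernoff argument asks for $n\log n$ samples \cite{CDL}. The logarithm can be removed under dimension-free moment or small-ball conditions \cite{KM,Oli}. These are unsuited to our problem, since for $D\ge3$ a feature of width $r$ is visited by only a fraction $r^{D-2}$ of the paths. We use Tropp's Gaussian comparison theorem \cite{Tropp} and the intrinsic freeness inequality \cite{BBvH}. The new step is to subtract a martingale bracket from the Gram matrix, after which the latter inequality applies.

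The link between additive functionals, martingales and the $H^{-1}$ norm goes back to \cite{KV}. The threshold $s=D/2-1$ is known from Donsker theorems for occupation measures \cite{Deo}, and the case $s=1$ from their Wasserstein rates \cite{WZ}. Those results concern the average of the measurements, whereas we need their common kernel. That minimum contrast estimators can be suboptimal on large classes is due to \cite{BM}. Our lower bound uses the splitting idea of \cite{Num} and a duality of the kind used for the quotient property in compressed sensing \cite{Woj}.

\section{Model Equation}\label{sec:model}
Fix $D\ge1$, $T>0$ and $\Lambda\ge1$. On the torus $\TT^D=\R^D/\mathbb Z^D$ consider
\begin{equation}\label{eq:sde}
\mathrm{d}x_t=f(x_t)\dd t+\sigma(x_t)\dd w_t,\qquad x_0\sim\mu_0,\qquad 0\le t\le T,
\end{equation}
where $w$ is a standard Brownian motion in $\R^D$. We assume throughout that
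\begin{equation}\label{eq:ass}
\begin{cases}
f\text{ is measurable and }|f|\le\Lambda,\\
\sigma\text{ is $\Lambda$-Lipschitz and }\Lambda^{-1}\Id\preceq\Sigma=\sigma\sigma\tp\preceq\Lambda\,\Id,\\
\mu_0\text{ has a density with values in }[\Lambda^{-1},\Lambda].
\end{cases}
\end{equation}
The equation then has a unique weak solution. It need not be stationary or reversible, and no estimator below uses $f$. The positive constants $c,C$, and those implicit in $\asymp$, depend only on $D,T,\Lambda$ and on the parameters $s,R$ introduced below.

\section{Learning Framework}\label{sec:learn}
\subsection{Estimation of the Diffusion Term}
Let $x^1,\dots,x^M$ be independent solutions of \eqref{eq:sde}, observed continuously. For a bounded function $g$ put
\[
A(g)=\int_0^Tg(x_t)\dd t,\qquad A_m(g)=\int_0^Tg(x^m_t)\dd t,\qquad \|g\|_M^2=\frac1M\sum_{m=1}^MA_m(g)^2 .
\]
The empirical form of \eqref{eq:loss} is
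\begin{equation}\label{eq:emp}
\loss_M(\tilde\Sigma)=\frac1M\sum_{m=1}^M\Big\|[x^m,x^m]_0^T-\int_0^T\tilde\Sigma(x^m_t)\dd t\Big\|_F^2=\sum_{a,b=1}^D\|\tilde\Sigma_{ab}-\Sigma_{ab}\|_M^2 .
\end{equation}
We minimize it over two kinds of hypothesis class.

The first is linear. For $K\ge1$, let $V_K$ be the space of real trigonometric polynomials with frequencies $|k|\le K$, and let $P_K$ be the $L^2$ projection onto it. We write $\hat\Sigma_K$ for a minimizer of $\loss_M$ among symmetric matrices with entries in $V_K$.

The second is a smoothness ball. Fix a smooth even function $\chi$ equal to $1$ for $|\xi|\le\frac12$ and to $0$ for $|\xi|\ge1$. Let $S_j$ be the Fourier multiplier $\chi(2^{-j}k)$, and put $\Delta_0=S_0$ and $\Delta_j=S_j-S_{j-1}$. For $s>0$ the H\"older--Zygmund norm is
\[
\|g\|_{\Cs}=\sup_{j\ge0}2^{js}\|\Delta_jg\|_\infty .
\]
It is equivalent to the usual H\"older norm when $s$ is not an integer. For matrices we take the maximum over the entries. The class
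\[
\mathcal H^s_R=\{\tilde\Sigma:\ \tilde\Sigma=\tilde\Sigma\tp\succeq0,\ \|\tilde\Sigma\|_{\Cs}\le R\}
\]
is convex and compact in $L^\infty$, like the classes that \cite{GCZ} use for the drift. We write $\mathcal M$ for the set of minimizers of $\loss_M$ over $\mathcal H^s_R$.

\subsection{Performance Measures}
We measure errors by the population loss $\loss$ and by the norm $\|\cdot\|_2$ of $L^2(\TT^D)$. By \eqref{eq:dens} below, the latter is equivalent to the occupation-weighted norm $L^2(\rho)$ of \cite{GCZ}. We also use
\[
\|g\|_{H^{-1}}^2=\sum_{k\in\mathbb Z^D}\frac{|\hat g(k)|^2}{1+|k|^2}.
\]
For matrices, both squared norms are summed over the entries.

\subsection{Convergence Theorems}
The population loss identifies $\Sigma$, with a loss of exactly one derivative.

\begin{theorem}\label{thm:pop}
For every bounded $g$ we have $\E A(g)^2\asymp\|g\|_{H^{-1}}^2$. Hence $\loss(\tilde\Sigma)\asymp\|\tilde\Sigma-\Sigma\|_{H^{-1}}^2$.
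\end{theorem}

On a Fourier space, this loss of a derivative does not affect the rate.

\begin{theorem}\label{thm:sieve}
There is a constant $C_0\ge1$ such that, if $M\ge C_0\dim V_K$, then the event
\[
\Omega_K=\big\{\|g\|_M\ge c\|g\|_{H^{-1}}\text{ for all }g\in V_K\big\}
\]
has probability at least $1-2M\exp(-cM^{1/(D+3)})$. On this event $\hat\Sigma_K$ is unique, and
\[
\E\big[\mathbf 1_{\Omega_K}\|\hat\Sigma_K-\Sigma\|_2^2\big]\le C\|\Sigma-P_K\Sigma\|_2^2 .
\]
In particular, if $\|\Sigma\|_{\Cs}\le R$ and $K$ is the largest admissible integer, the right side is at most $CM^{-2s/D}$.
\end{theorem}

The sample size is optimal up to $C_0$, because the minimizer is never unique when $M<\dim V_K$. Projecting $\hat\Sigma_K(x)$ onto the positive semidefinite cone does not increase the error.

Our main result concerns the full ball. Define
\begin{equation}\label{eq:eps}
\epsilon_M=\begin{cases}
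M^{-(s+1)/D},& D<2s+2,\\
M^{-1/2}\log M,& D=2s+2,\\
M^{-s/(D-2)},& D>2s+2 .
\end{cases}
\end{equation}

\begin{theorem}\label{thm:main}
Let $s>0$ and $\|\Sigma\|_{\Cs}\le R/2$. With probability at least $1-CM^{-1/(3D)}$,
\[
\sup_{\hat\Sigma\in\mathcal M}\|\hat\Sigma-\Sigma\|_2\asymp\epsilon_M^{s/(s+1)},\qquad
\sup_{\hat\Sigma\in\mathcal M}\loss(\hat\Sigma)\asymp\epsilon_M^2 .
\]
\end{theorem}

The lower bounds hold for each true model, including standard Brownian motion.

The transition can be explained informally. For $D\ge3$, at the scale $r=M^{-1/(D-2)}$ each path spends a fixed fraction of its time in regions that no other path visits. A function in the ball can have height $r^s$ on those regions, so it can shift each of the $M$ totals separately by about $r^s$. A wave of frequency $k$ and height $k^{-s}$ changes a typical total by only $k^{-s-1}$. The wave can thus be hidden once $k^{-s-1}\le r^s$, which gives the third rate. At the critical dimension, about $\log M$ scales contribute equally. The proofs are in Appendix~\ref{app:proofs}.

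\section{Examples}\label{sec:ex}
The two corollaries below are proved in Appendix~\ref{app:ex}.

\subsection{Example: Lipschitz Covariances}
Lipschitz continuity is the standing assumption of \cite{GCZ}.

\begin{corollary}\label{cor:lip}
Replace $\|g\|_{\Cs}$ by $\|g\|_\infty+\|\nabla g\|_\infty$ in the definition of the ball and in the hypothesis of Theorem~\ref{thm:main}. With probability tending to one, the largest $L^2$ error of a minimizer has the following order.
\begin{center}
\begin{tabular}{ccc}
\toprule
$D\le3$ & $D=4$ & $D\ge5$\\
\midrule
$M^{-1/D}$ & between $M^{-1/4}$ and $M^{-1/4}\sqrt{\log M}$ & $M^{-1/(2D-4)}$\\
\bottomrule
\end{tabular}
\end{center}
\end{corollary}

For $D=10$, every minimizer over the ball is accurate to within $\eta$ only when $M$ reaches order $\eta^{-16}$. The Fourier estimator needs order $\eta^{-10}$, with the same data and the same loss.

\subsection{Example: The Smoothest Minimizer}
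One might hope to avoid the bad minimizers by choosing the element of $\mathcal M$ with the least seminorm $|g|_s=\sup_{j\ge1}2^{js}\|\Delta_jg\|_\infty$. This does not improve the worst-case rate.

\begin{corollary}\label{cor:min}
Let $s\ge1$ and $D\ge2s+2$, and let $R,\Lambda$ be large enough in terms of $s,D$. For each $M$ there is a model satisfying \eqref{eq:ass} and $\|\Sigma\|_{\Cs}\le R/2$ in which, with probability at least $1-CM^{-1/(3D)}$, every element of $\mathcal M$ of least seminorm has $L^2$ error at least $c\,\epsilon_M^{s/(s+1)}$.
\end{corollary}

\section{Conclusion}\label{sec:concl}
One matrix equation per trajectory is enough to learn a covariance at the rate $M^{-s/D}$. Below dimension $2s+2$, a smoothness constraint alone achieves this. From that dimension on it does not, and restricting the resolution of the hypothesis space repairs it.

The results assume periodic, uniformly elliptic dynamics and continuous observation, and the constants depend on $D$. The lower bounds concern minimizers of \eqref{eq:emp} and do not apply to estimators that use the individual increments. Theorem~\ref{thm:main} is sharp for all $s$ and $D$. For the Lipschitz ball, which is smaller than the Zygmund ball, a factor $\sqrt{\log M}$ remains undetermined when $D=4$.

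\appendix
\section{Proofs of the Theorems}\label{app:proofs}

\subsection{Quoted Results}
Theorem numbers for articles refer to their arXiv versions.

\begin{theorem}[{\cite[Theorem 1.2(i)]{MPZ}, for bounded drift}]\label{thm:heat}
Under \eqref{eq:ass}, the transition density of \eqref{eq:sde} on $\R^D$ satisfies
\[
C^{-1}t^{-D/2}e^{-C|x-y|^2/t}\le p_t(x,y)\le Ct^{-D/2}e^{-|x-y|^2/(Ct)},\qquad0<t\le T .
\]
\end{theorem}

On the torus, periodization and integration against $\mu_0$ give
\begin{equation}\label{eq:dens}
p_t(x,y)\le Ct^{-D/2},\qquad c\le\text{density of }x_t\le C .
\end{equation}
We also use a standard consequence \cite[Section 5]{FS}. Let $O$ be a ball of radius $\varrho\le\frac12$, let $\frac12O$ be the concentric ball of half the radius, and let $p^O$ be the density of the process killed on leaving $O$. For each $\theta\in(0,1)$,
\begin{equation}\label{eq:killed}
p_t^O(x,y)\ge c_\theta\varrho^{-D}\qquad\text{for }x,y\in\tfrac12O,\quad\theta\varrho^2\le t\le\min\{T,\varrho^2/\theta\}.
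\end{equation}
Indeed, subtracting the paths that exit gives $p^O_t(x,y)\ge ct^{-D/2}$ for $x,y\in\frac34O$ with $|x-y|\le\sqrt t\le c\varrho$, and one chains a bounded number of such steps.

The generator is $\mathcal L=\mathcal L_0+b\cdot\nabla$, where $\mathcal L_0=\frac12\operatorname{div}(\Sigma\nabla)$ and $b=f-\frac12\operatorname{div}\Sigma$ is bounded. For bounded $g$, the problems
\begin{equation}\label{eq:pde}
(1-\mathcal L_0)u=g\qquad\text{and}\qquad\partial_tv=\mathcal Lv+g,\quad v(0)=0,
\end{equation}
have unique solutions in $W^{2}_p$ and $W^{1,2}_p$ for all $1<p<\infty$ \cite{Kry2}, and It\^o's formula applies to them \cite[Section 2.10]{Kry1}. The energy estimate, and the $W^2_p$ estimate with $p>D$, give
\begin{equation}\label{eq:ell}
\|u\|_{H^1}\le C\|g\|_{H^{-1}},\qquad\|u\|_{C^1}\le C\|g\|_\infty .
\end{equation}

Let $X$ be a random symmetric $n\times n$ matrix with square-integrable entries. Let $G(X)$ be the centered Gaussian matrix obtained by applying a fixed isonormal process on $L^2(\PP)$ to each entry. Thus $G$ is linear, $\E G(X)^2=\E X^2$, and $\E\langle B,G(X)\rangle^2=\E\langle B,X\rangle^2$ for every matrix $B$.

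\begin{theorem}[{\cite[Theorem 2.3 and (2.11)]{Tropp}}]\label{thm:tropp}
Let $X_1,\dots,X_M$ be independent copies of $X\succeq0$, and let $\omega=\sup_{|z|=1}\E(z\tp Xz)^2$. For $t\ge0$,
\[
\PP\Big(\lambda_{\min}\Big(\frac1M\sum_mX_m\Big)\le\lambda_{\min}(\E X)-\frac{\E\|G(X)\|}{\sqrt M}-t\Big)\le2ne^{-Mt^2/(2\omega)} .
\]
\end{theorem}

\begin{theorem}[{\cite[(1.2) and (1.11)]{BBvH}}]\label{thm:free}
For $n\ge2$, with a universal constant $C$,
\begin{align*}
\E\|G(X)\|&\le C\|\E X^2\|^{1/2}\sqrt{\log n},\\
\E\|G(X)\|&\le C\|\E X^2\|^{1/2}+C(\log n)^{3/2}\sup_{\|B\|_F=1}\big(\E\langle B,X\rangle^2\big)^{1/2}.
\end{align*}
\end{theorem}

\subsection{Two Lemmas}
Part (a) of the first lemma is Khasminskii's classical bound.

\begin{lemma}\label{lem:occ}
Let $F\ge0$ be bounded and measurable.
\begin{enumerate}
\item[(a)] Let $Z=\int_0^TF(x_t)\dd t$ or $Z=\sum_{0\le i\delta<T}F(x_{i\delta})$, and let $\sup_x\E_xZ\le\kappa$. Then $\E_xZ^p\le p!\,\kappa^p$ for all $x$ and all integers $p\ge1$. In particular $\E_xe^{Z/(2\kappa)}\le2$.
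\item[(b)] Let $N_t=\int_0^t\vartheta(x_\tau)\cdot\mathrm dw_\tau$ with $|\vartheta|\le C$. Then $\E[e^{|N_{t'}|}F(x_t)]\le C\int F$ for $0\le t\le t'\le T$.
\end{enumerate}
\end{lemma}
\begin{proof}
For (a), order the $p$ time variables and apply the Markov property $p$ times. For (b), $e^{\pm N_{t'}}$ is at most a constant times the stochastic exponential of $\pm N$. By Girsanov's theorem, that exponential changes the drift to the bounded function $f\pm\sigma\vartheta$ and keeps the initial law. Apply \eqref{eq:dens} to the new equation.
\end{proof}

For $j\ge1$, let $\mathcal V_j$ be the space of real trigonometric polynomials with frequencies $2^{j-2}\le|k|\le2^j$. It contains the range of $\Delta_j$.

\begin{lemma}\label{lem:corr}
Let $g$ be bounded and $u=(1-\mathcal L_0)^{-1}g$. Then
\begin{equation}\label{eq:ito}
A(g)=\int_0^T(\nabla u\tp\sigma)(x_t)\dd w_t+u(x_0)-u(x_T)+\int_0^T(u+b\cdot\nabla u)(x_t)\dd t .
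\end{equation}
If $g\in\mathcal V_j$ and $\|g\|_\infty\le1$, then $\|u\|_{C^1}\le C2^{-j}$ and $\E\exp(c4^jA(g)^2)\le2$.
\end{lemma}
\begin{proof}
Identity \eqref{eq:ito} is It\^o's formula. Now let $g\in\mathcal V_j$ with $\|g\|_\infty\le1$, and put $r=2^{-j}$. For a constant positive definite matrix $\Gamma$ define
\[
\phi(\Gamma,x)=\sum_k\frac{\hat g(k)e^{2\pi ik\cdot x}}{2\pi^2k\tp\Gamma k},\qquad\text{so that}\qquad-\tfrac12\Gamma:\nabla_x^2\phi=g .
\]
The symbol of $\partial_\Gamma^\alpha\nabla_x^\beta\phi$ is smooth away from $0$ and homogeneous of degree $\beta-2$. After a smooth cutoff to the annulus, its kernel has $L^1$ norm at most $Cr^{2-\beta}$. Hence $|\partial_\Gamma^\alpha\nabla_x^\beta\phi|\le Cr^{2-\beta}$ for $\alpha,\beta\le2$ and $\Lambda^{-1}\Id\preceq\Gamma\preceq\Lambda\,\Id$.

Let $\Sigma_r$ be the mollification of $\Sigma$ at scale $r$ by a nonnegative kernel. Then $|\Sigma-\Sigma_r|\le Cr$, $|\nabla\Sigma_r|\le C$ and $|\nabla^2\Sigma_r|\le C/r$. By the chain rule, $\tilde u(x)=\phi(\Sigma_r(x),x)$ satisfies
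\[
\|\tilde u\|_{C^1}\le Cr,\qquad\nabla^2\tilde u(x)=(\nabla_x^2\phi)(\Sigma_r(x),x)+O(r).
\]
It follows that $\|(1-\mathcal L_0)\tilde u-g\|_\infty\le Cr$, and \eqref{eq:ell} gives $\|u-\tilde u\|_{C^1}\le Cr$. By \eqref{eq:ito}, $2^jA(g)$ is a martingale with bounded bracket plus a bounded term, so it is subgaussian.
\end{proof}

\subsection{Proof of Theorem \ref{thm:pop}}
By \eqref{eq:ito}, \eqref{eq:dens} and \eqref{eq:ell}, we have $\E A(g)^2\le C\|u\|_{H^1}^2\le C\|g\|_{H^{-1}}^2$.

For the converse, take $v$ from \eqref{eq:pde}. It\^o's formula gives
\[
A(g)=v(T,x_0)+\int_0^T\nabla v(T-t,x_t)\tp\sigma(x_t)\dd w_t .
\]
The two terms are orthogonal, so \eqref{eq:dens} yields
\[
\E A(g)^2\ge c\|v(T)\|_2^2+c\int_0^T\|\nabla v(t)\|_2^2\dd t .
\]
On the other hand, $Tg=v(T)-\int_0^T\mathcal Lv\dd t$ and $\|\mathcal Lv\|_{H^{-1}}\le C\|\nabla v\|_2$. Hence $\|g\|_{H^{-1}}^2\le C\,\E A(g)^2$. \qed

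\subsection{Proof of Theorem \ref{thm:sieve}}
Put $n=\dim V_K$, $\delta=n^{-1/(D+2)}$ and $\nu=n^{1-1/(D+3)}$. Then $\nu/(n\delta)$ and $n/\nu$ are positive powers of $n$.

\medskip\noindent\textbf{Step 1: a vector martingale.}
Let $g_1,\dots,g_n$ be the basis of $V_K$ formed by the constant, the sines and the cosines, normalized in $H^{-1}$. Put $a=(A(g_i))_{i\le n}$. Theorem~\ref{thm:pop} gives $c\,\Id\preceq\E aa\tp\preceq C\,\Id$. Define
\[
U=\big((1-\mathcal L_0)^{-1}g_i\big)_{i\le n},\qquad\Phi=(\nabla U)\sigma,\qquad\Psi=U+(\nabla U)b,
\]
where $\nabla U$ and $\Phi$ are $n\times D$ matrices. By \eqref{eq:ito}, $a=N_T+\zeta$ with
\[
N_t=\int_0^t\Phi(x_\tau)\dd w_\tau,\qquad\zeta=U(x_0)-U(x_T)+\int_0^T\Psi(x_t)\dd t .
\]
By Lemma~\ref{lem:corr} and \eqref{eq:ell}, each $\Xi\in\{U,\nabla U,\Phi,\Psi\}$ has entries bounded by $C$ and satisfies $\int|\Xi\tp z|^2\le C|z|^2$ for $z\in\R^n$. In particular $|\zeta|^2\le Cn$ and $\E|N_T|^4\le Cn^2$. From \eqref{eq:dens} we get
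\begin{gather}
\E\zeta\zeta\tp\preceq C\,\Id,\qquad\E(N_t-N_{t'})(N_t-N_{t'})\tp\preceq C|t-t'|\,\Id,\label{eq:cov}\\
\E_x|\Xi(x_t)\tp z|^2\le C\min\{n,t^{-D/2}\}|z|^2\quad\text{for every }x.\label{eq:mix}
\end{gather}

\medskip\noindent\textbf{Step 2: the remainder is small.}
For $|z|=1$, the function $z\tp U$ has $L^2$ norm at most $C$ and Lipschitz constant at most $C\sqrt n$. Averaging it over a cube of side $\delta$ gives $|U|\le C(\delta^{-D/2}+\sqrt n\,\delta)$, that is, $|U|^2\le Cn\delta^2$.

Next, $\int_0^T\min\{n,t^{-D/2}\}\dd t\le n\delta^2+T\delta^{-D}\le Cn\delta^2$. By \eqref{eq:mix}, Lemma~\ref{lem:occ}(a) and Cauchy--Schwarz, $\int_0^T|\Psi(x_t)\tp z|\dd t$ has $L^p(\PP_x)$ norm at most $C_p\sqrt n\,\delta|z|$. Apply this at time $\tau$ with $z=\Psi(x_\tau)$ in
\[
\Big|\int_0^T\Psi(x_t)\dd t\Big|^2\le2\int_0^T\!\!\int_\tau^T|\Psi(x_t)\tp\Psi(x_\tau)|\dd t\dd\tau .
\]
We find that $|\zeta|^2$ has $L^p$ norm at most $C_pn\delta$. Markov's inequality with a large fixed $p$ gives
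\begin{equation}\label{eq:zeta}
\PP(|\zeta|^2>\nu)\le Cn^{-4}.
\end{equation}

\medskip\noindent\textbf{Step 3: removing the bracket.}
Write $aa\tp=\Pi+W$, where $\Pi=\int_0^T\Phi\Phi\tp(x_t)\dd t$. We claim that
\begin{equation}\label{eq:three}
\|\E\Pi^2\|\le C\nu,\qquad\sup_{\|B\|_F=1}\E\langle B,W\rangle^2\le C\nu,\qquad\|\E W^2\|\le Cn .
\end{equation}
Below, $\Phi_t=\Phi(x_t)$ and $|z|=1$.

For the first bound, start from
\[
|\Pi z|^2\le\int_0^T\!\!\int_0^T\|\Phi_\tau\tp\Phi_t\|_F\,|\Phi_\tau\tp z|\,|\Phi_t\tp z|\dd\tau\dd t .
\]
The region $|t-\tau|\le\delta$ contributes at most $Cn\delta$ in expectation. Elsewhere $(x_\tau,x_t)$ has a density bounded by $C\delta^{-D/2}$. Also,
\[
\iint\|\Phi(x)\tp\Phi(y)\|_F^2\dd x\dd y=\operatorname{tr}\Big[\Big(\int\Phi\Phi\tp\Big)^2\Big]\le Cn .
\]
By Cauchy--Schwarz, that region contributes at most $C\delta^{-D/2}\sqrt n=Cn\delta$.

For the second bound we may take $B$ symmetric. It\^o's formula gives
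\[
\langle B,W\rangle=2\int_0^T(\Phi_t\tp BN_t)\cdot\mathrm dw_t+\zeta\tp B(2N_T+\zeta).
\]
Put $t'=\max\{t-\delta,0\}$. Conditioning at time $t'$ and using \eqref{eq:mix} and \eqref{eq:cov},
\[
\E|\Phi_t\tp BN_t|^2\le C\delta^{-D/2}\,\E|BN_{t'}|^2+Cn\,\E|B(N_t-N_{t'})|^2\le C(\delta^{-D/2}+n\delta)\le C\nu .
\]
By \eqref{eq:cov} and \eqref{eq:zeta}, the second moment of the remaining term is at most
\[
\nu\,\E|B(2N_T+\zeta)|^2+Cn\,\big(\E|2N_T+\zeta|^4\big)^{1/2}\,\PP(|\zeta|^2>\nu)^{1/2}\le C\nu .
\]

For the third bound, note that $|Wz|^2\le2|\Pi z|^2+2|a|^2(z\tp a)^2$ and $|a|^2\le2|N_T|^2+Cn$. It therefore suffices to show $\E|N_T|^2(z\tp a)^2\le Cn$. Applying Lemma~\ref{lem:occ}(b) to each coordinate of $N$,
\begin{equation}\label{eq:tiltN}
\E\big[|N_{t'}|^2\,|\Xi(x_t)\tp z|^2\big]\le Cn\qquad\text{for }t\le t'.
\end{equation}
This gives $\E|N_T|^2(z\tp\zeta)^2\le Cn$. Finally, the It\^o drift of $|N_t|^2(z\tp N_t)^2$ is
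\[
(z\tp N_t)^2\|\Phi_t\|_F^2+|N_t|^2|\Phi_t\tp z|^2+4(z\tp N_t)N_t\tp\Phi_t\Phi_t\tp z
\le3(z\tp N_t)^2\|\Phi_t\|_F^2+3|N_t|^2|\Phi_t\tp z|^2 .
\]
Its expectation is at most $Cn$ by \eqref{eq:cov} and \eqref{eq:tiltN}. This proves \eqref{eq:three}.

\medskip\noindent\textbf{Step 4: stability.}
Apply the first inequality of Theorem~\ref{thm:free} to $\Pi$ and the second to $W$. This gives
\[
\E\|G(aa\tp)\|\le C\sqrt n+C\sqrt\nu(\log n)^{3/2}\le C\sqrt n .
\]
Moreover $\E(z\tp a)^4\le2\E|\Pi z|^2+2\E\langle zz\tp,W\rangle^2\le C\nu$. Take $C_0$ large, and apply Theorem~\ref{thm:tropp} with $X=aa\tp$ and $t$ a small constant. Since $n\le M$,
\[
\PP(\Omega_K^c)\le2ne^{-cM/\nu}\le2M\exp(-cM^{1/(D+3)}).
\]

\medskip\noindent\textbf{Step 5: the estimator.}
Let $g$ be an entry of $\Sigma$, let $\hat g_K$ be the same entry of $\hat\Sigma_K$, and put $h=g-P_Kg$. On $\Omega_K$, the function $\hat g_K-P_Kg$ is the unique $\|\cdot\|_M$-orthogonal projection of $h$ onto $V_K$. Hence
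\[
\|\hat g_K-P_Kg\|_2\le CK\|\hat g_K-P_Kg\|_{H^{-1}}\le CK\|h\|_M .
\]
By Theorem~\ref{thm:pop}, $\E\|h\|_M^2\le C\|h\|_{H^{-1}}^2\le CK^{-2}\|h\|_2^2$. This proves the error bound. For the last assertion, $\|h\|_2\le CK^{-s}$ and $K\asymp M^{1/D}$. \qed

\subsection{Proof of Theorem \ref{thm:main}: Upper Bounds}
From now on we may assume that $M$ is large. Put
\[
\mathcal N=\{g:\ A_1(g)=\dots=A_M(g)=0\}.
\]
Since $\loss_M(\Sigma)=0$, a matrix $\hat\Sigma\in\mathcal H^s_R$ is a minimizer exactly when all entries of $\hat\Sigma-\Sigma$ lie in $\mathcal N$. If $\|g\|_{\Cs}\le C$, then $\|g\|_2\le C2^j\|g\|_{H^{-1}}+C2^{-js}$ for every $j\ge0$, and so
\begin{equation}\label{eq:interp}
\|g\|_2\le C\|g\|_{H^{-1}}^{s/(s+1)} .
\end{equation}
In view of Theorem~\ref{thm:pop}, it is enough to show $\|g\|_{H^{-1}}\le C\epsilon_M$ for all $g\in\mathcal N$ with $\|g\|_{\Cs}\le1$.

Let $j_0$ be the largest integer with $C_0\dim V_{2^{j_0}}\le M$, so that $2^{j_0}\asymp M^{1/D}$. For $j>j_0$ put
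\[
\Theta_j=\sup\{\|h\|_M:\ h\in\mathcal V_j,\ \|h\|_\infty\le1\}\le T .
\]
For a fixed such $h$, Lemma~\ref{lem:corr} and independence give $\PP(4^jM\|h\|_M^2>t)\le2^Me^{-ct}$. The unit ball of $(\mathcal V_j,\|\cdot\|_\infty)$ has a $\frac12$-net with at most $\exp(C2^{jD})$ elements, and $\Theta_j$ is at most twice the maximum over this net. Since $M\le C2^{jD}$, we can take $t$ to be a large multiple of $2^{jD}$ and sum over $j$. With probability at least $1-Ce^{-cM}$,
\[
\Theta_j\le C\min\{1,\ M^{-1/2}2^{j(D/2-1)}\}\qquad\text{for all }j>j_0 .
\]
On this event and $\Omega_{2^{j_0}}$, every $g\in\mathcal N$ with $\|g\|_{\Cs}\le1$ satisfies
\[
c\|S_{j_0}g\|_{H^{-1}}\le\|S_{j_0}g\|_M=\|g-S_{j_0}g\|_M\le C\sum_{j>j_0}2^{-js}\min\{1,\ M^{-1/2}2^{j(D/2-1)}\}\le C\epsilon_M .
\]
In the last step, the sum is dominated by $j=j_0+1$ if $D<2s+2$, and by $2^j\asymp M^{1/(D-2)}$ if $D>2s+2$. If $D=2s+2$, it consists of $O(\log M)$ terms equal to $M^{-1/2}$ and a geometric tail. Finally, $\|g-S_{j_0}g\|_{H^{-1}}\le C2^{-j_0(s+1)}\le C\epsilon_M$. \qed

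\subsection{Proof of Theorem \ref{thm:main}: Lower Bounds}\label{app:lower}
It is enough to find
\begin{equation}\label{eq:goal}
g\in\mathcal N\quad\text{with}\quad\|g\|_{\Cs}\le C\quad\text{and}\quad\|g\|_2\ge c\,\epsilon_M^{s/(s+1)}.
\end{equation}
Indeed, $\Sigma+c'g\,\Id$ then belongs to $\mathcal M$ for a small constant $c'$, and \eqref{eq:interp} gives $\|g\|_{H^{-1}}\ge c\epsilon_M$.

Let $O\subset\R^D$ be the open ball of radius $\frac12$ about $0$. Let $O^\pm\subset\frac12O$ be the balls of radius $\frac1{16}$ about $(\pm\frac18,0,\dots,0)$. Fix $\psi\in C_c^\infty(O)$ with $0\le\psi\le1$, equal to $1$ on $O^+$ and to $0$ on $O^-$. Let $\mathcal Q_j$ be the partition of $\TT^D$ into dyadic cubes of side $2^{-j}$. For $Q\in\mathcal Q_j$, let $\psi_Q$, $O_Q$ and $O_Q^\pm$ be the copies rescaled by $2^{-j}$ and centered in $Q$.

Call $h_j=\sum_{Q\in\mathcal Q_j}\theta_Q\psi_Q$, with all $|\theta_Q|\le1$, a \emph{layer} of level $j$. Its derivatives of order $l$ are bounded by $C_l2^{jl}$, so $\|\Delta_ih_j\|_\infty\le C_l\min\{1,2^{(j-i)l}\}$. Taking an integer $l>s$, we get for any layers of distinct levels
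\begin{equation}\label{eq:layers}
\Big\|\sum_j2^{-js}h_j\Big\|_{\Cs}\le C .
\end{equation}

\subsubsection*{The case $D<2s+2$}
Choose $j$ with $2M\le2^{jD}\le2^{D+1}M$. The coefficient vectors of the layers in $\mathcal N$ form a section of a cube by a subspace of codimension at most $M$. An extreme point of this section has at most $M$ coordinates in $(-1,1)$. The corresponding layer has $\|h_j\|_2\ge c$, so $g=2^{-js}h_j$ has $\|g\|_2\ge cM^{-s/D}$. This proves \eqref{eq:goal}. This classical argument gives the lower bound $cM^{-s/D}$ for every $D$ and for any $M$ linear measurements.

\subsubsection*{The case $D\ge2s+2$}
Here $D\ge3$. Put $\gamma=s/(D-2)\le\frac12$ and $e_k(x)=\cos(2\pi kx_1)$, where $x_1$ is the first coordinate. The main step is to reproduce the measurements of a wave by a function of much smaller height.

\begin{proposition}\label{prop:hide}
Let $k\ge1$ be an integer. With probability at least $1-CM^{-1/(3D)}$ there is a smooth $h$ with
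\[
A_m(h)=\epsilon_Mk\,A_m(e_k)\ \text{ for all }m\le M,\qquad\|h\|_{\Cs}\le C,\qquad\|h\|_\infty\le CM^{-\gamma(1-1/D)} .
\]
If $s=1$ and $D\ge5$, then also $\|\nabla h\|_\infty\le C$. The constants do not depend on $k$.
\end{proposition}

To deduce \eqref{eq:goal}, take $k=\lfloor\epsilon_M^{-1/(s+1)}\rfloor$ and $g=\epsilon_Mke_k-h\in\mathcal N$. The first term has $\Cs$ norm at most $C\epsilon_Mk^{s+1}\le C$, and $L^2$ norm of order $\epsilon_M^{s/(s+1)}$. The second term is negligible in $L^2$, because $\epsilon_M\ge M^{-\gamma}$ and $s/(s+1)\le1-2/D$.

It remains to prove the proposition. We say that an event holds \emph{with overwhelming probability} (w.o.p.) if its complement has probability at most $C_pM^{-p}$ for every $p$. Define
\[
y_m=kA_m(e_k),\qquad Y_m=(1+|y_m|)^{1/\gamma}.
\]
By Lemma~\ref{lem:corr}, $y_m$ is a stochastic integral with bounded integrand plus a bounded term. Hence $|y_m|\le\log M$ w.o.p., and Lemma~\ref{lem:occ}(b) gives
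\begin{equation}\label{eq:Y}
\E[Y_m^2F(x^m_t)]\le C\int F\qquad\text{for }F\ge0,\ t\le T .
\end{equation}
We use the levels
\[
\mathcal I=\{j:\ 1\le L_j\le M^{1/D}\},\qquad L_j=M2^{-j(D-2)} .
\]

In the next two lemmas, fix $j\in\mathcal I$ and write $r=2^{-j}$, $L=L_j$ and $J=r^{-2}$. Then $M^{2/D}\le J\le M^2$. Divide each path into $J$ steps of duration $\delta=T/J$. For $0\le i<J$, let $Q(m,i)\in\mathcal Q_j$ be the cube containing $x^m_{i\delta}$. Put
\[
\ell_m(Q)=\#\{i:Q(m,i)=Q\},\qquad Z_Q=\sum_mY_m^2\ell_m(Q).
\]

\begin{lemma}\label{lem:load}
W.o.p., $\sum_{i<J}Z_{Q(m,i)}\le CJ(Y_m^2+L)$ for every $m$.
\end{lemma}
\begin{proof}
Norms and inner products in this proof refer to counting measure on $\mathcal Q_j$. The sum in question equals
\[
Y_m^2\|\ell_m\|_2^2+\sum_{m'\ne m}Y_{m'}^2\langle\ell_m,\ell_{m'}\rangle .
\]
For $\phi\ge0$ on $\mathcal Q_j$ and $i\ge1$, \eqref{eq:dens} and $D\ge3$ give $\E_x\phi(x_{i\delta})\le\min\{\|\phi\|_\infty,Ci^{-3/2}\|\phi\|_1\}$. Summing over $i$,
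\begin{equation}\label{eq:green}
\sup_x\E_x\sum_{i<J}\phi(x_{i\delta})\le C\|\phi\|_1^{2/3}\|\phi\|_\infty^{1/3}.
\end{equation}
By Lemma~\ref{lem:occ}(a), the sum in \eqref{eq:green} is w.o.p.\ at most $\|\phi\|_1^{2/3}\|\phi\|_\infty^{1/3}\log^2M$, with a failure probability uniform in $\phi$ and $x$. Indicators of cubes give $\|\ell_m\|_\infty\le\log^2M$ w.o.p. Then $\phi=\ell_m$ gives $\langle\ell_m,\ell_{m'}\rangle\le J^{2/3}\log^3M$ w.o.p.\ for $m'\ne m$.

\emph{Other paths.} Given path $m$, the variables $Y_{m'}^2\langle\ell_m,\ell_{m'}\rangle$ are independent. By \eqref{eq:Y}, their means add up to at most $CMJ^2r^D=CJL$. W.o.p.\ none of them exceeds $J^{3/4}$. By the Chernoff bound, the variables truncated at $J^{3/4}$ have a sum of at most $CJL$, except with probability $e^{-cJ^{1/4}}$.

\emph{The path itself.} Cut its steps into $q=\lceil J^{1/4}\rceil$ consecutive blocks of length at most $2J/q$. Let $\ell^{(1)},\dots,\ell^{(q)}$ be their visit counts. Then
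\[
\|\ell_m\|_2^2=\sum_l\|\ell^{(l)}\|_2^2+2\sum_l\Big\langle\ell^{(l)},\sum_{l'>l}\ell^{(l')}\Big\rangle .
\]
Apply the Markov property at the start of block $l+1$, with $\phi=\ell^{(l)}$. W.o.p.\ the second term is at most $2qJ^{2/3}\log^3M\le J$. For the first term,
\[
\|\ell^{(l)}\|_2^2\le2\sum_{i\in\text{block }l}\#\{i'\ge i:\ Q(m,i')=Q(m,i)\}.
\]
By \eqref{eq:green}, Lemma~\ref{lem:occ}(a) and Minkowski's inequality, this has conditional $L^p$ norm at most $C_pJ/q$ given the earlier blocks. The conditional means of the $\|\ell^{(l)}\|_2^2$ thus add up to at most $CJ$. By Burkholder's inequality, the centered sum has $L^p$ norm at most $C_pJq^{-1/2}$ for every $p\ge2$. Hence $\|\ell_m\|_2^2\le CJ$ w.o.p.
\end{proof}

\begin{lemma}\label{lem:scale}
With probability at least $1-CM^{-1/(2D)}\log M$, for all $\lambda\in\R^M$,
\[
F_j(\lambda):=\sum_{Q\in\mathcal Q_j}\Big|\sum_m\lambda_mA_m(\psi_Q)\Big|\ge c\sum_m|\lambda_m|\min\{1,Y_mL^{-1/2}\}.
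\]
\end{lemma}
\begin{proof}
The statement depends only on the law of the paths, so we may construct them in a convenient way.

\emph{Splitting.} Consider a half-step, of duration $\delta/2$, started from $z\in\frac12O_Q$. Let $E^\pm$ be the event that it stays in $O_Q$ throughout and lies in $O_Q^\pm$ during $[\delta/16,7\delta/16]$. These two events are disjoint. The time integral of $\psi_Q$ is at least $3\delta/8$ on $E^+$ and at most $\delta/8$ on $E^-$.

Apply \eqref{eq:killed} successively in $O_Q$, $O_Q^\pm$ and $O_Q$. It shows that on each of $E^\pm$ the endpoint has a subprobability density of at least $cr^{-D}$ on $\frac12O_Q$. Reweight the law on $E^\pm$ by a function of the endpoint. We obtain probability laws $\pi_z^\pm$, carried by $E^\pm$ and with endpoint uniform on $\frac12O_Q$, such that the law of the half-step dominates $c_1(\pi_z^++\pi_z^-)$ for a constant $c_1\in(0,\frac12)$.

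Generate step $(m,i)$ as follows, with $Q=Q(m,i)$. Draw its first half, ending at some point $z$.
\begin{itemize}
\item If $z\notin\frac12O_Q$, draw the second half from its usual law.
\item If $z\in\frac12O_Q$, declare the step \emph{active} with probability $2c_1$. If it is not active, draw the second half from the normalized residual law.
\item If it is active, draw an endpoint uniformly from $\frac12O_Q$. Draw two candidates from $\pi_z^+$ and $\pi_z^-$ conditioned on this endpoint. Select one by an independent fair sign $\varepsilon_{mi}$.
\end{itemize}
The resulting paths have the correct law. By Theorem~\ref{thm:heat}, each step is active with conditional probability at least $c$ given the earlier steps. By Azuma's inequality, w.o.p.\ every path has at least $cJ$ active steps.

The signs do not affect the endpoints. They are therefore independent of the $\sigma$-field $\mathcal G$ generated by all the other draws. Let $\mathcal A_Q$ be the set of active steps $(m,i)$ with $Q(m,i)=Q$. Both candidates of such a step stay in $O_Q$, where the other bumps vanish. Hence
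\begin{equation}\label{eq:coins}
A_m(\psi_Q)=\bar A_{mQ}+\sum_{i:\,(m,i)\in\mathcal A_Q}\varepsilon_{mi}\beta_{mi},\qquad\beta_{mi}\ge\delta/8,
\end{equation}
where $\bar A_{mQ}$ and $\beta_{mi}$ are $\mathcal G$-measurable. In particular, given $\mathcal G$, the vectors $(A_m(\psi_Q))_{m\le M}$ are independent as $Q$ varies.

\emph{The conditional mean.} For a symmetric variable $X$ and a constant $a$ we have $\E|a+X|\ge\E|X|$. By \eqref{eq:coins}, Khintchine's inequality and then Cauchy--Schwarz,
\[
\E[F_j(\lambda)\mid\mathcal G]\ge c\delta\sum_Q\Big(\sum_{(m,i)\in\mathcal A_Q}\lambda_m^2\Big)^{1/2}
\ge c\delta\sum_m|\lambda_m|Y_m\sum_{i:\,(m,i)\text{ active}}Z_{Q(m,i)}^{-1/2}.
\]
The second inequality uses $\sum_{(m,i)\in\mathcal A_Q}Y_m^2\le Z_Q$. It holds for every outcome, so $Y_m$ need not be $\mathcal G$-measurable. By Jensen's inequality and Lemma~\ref{lem:load}, the inner sum is w.o.p.\ at least $cJ(Y_m^2+L)^{-1/2}$. Since $\delta J=T$ and $Y_m,L\ge1$, w.o.p.\ we have for all $\lambda$
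\begin{equation}\label{eq:mean}
\E[F_j(\lambda)\mid\mathcal G]\ge c_2\sum_m|\lambda_m|\min\{1,Y_mL^{-1/2}\}\ge c_2L^{-1/2}\|\lambda\|_1 .
\end{equation}

\emph{The deviation.} Let $\eta_Q$ be new independent fair signs. Conditionally on $\mathcal G$, apply symmetrization and the contraction principle \cite[Lemma 6.3 and Theorem 4.12]{LT}. After taking expectations, this gives
\begin{align*}
\E\sup_{\|\lambda\|_1\le1}\big|F_j(\lambda)-\E[F_j(\lambda)\mid\mathcal G]\big|
&\le4\,\E\max_m\Big|\sum_Q\eta_QA_m(\psi_Q)\Big|\\
&\le C\sqrt{\log M}\;\E\max_m\Big(\sum_QA_m(\psi_Q)^2\Big)^{1/2}.
\end{align*}
We have $\sum_QA_m(\psi_Q)^2\le T\max_QA_m(\mathbf 1_Q)$. Also, since $D\ge3$,
\[
\sup_x\E_xA(\mathbf 1_Q)\le\int_0^T\min\{1,Cr^Dt^{-D/2}\}\dd t\le Cr^2 .
\]
There are at most $M^4$ pairs $(m,Q)$, so Lemma~\ref{lem:occ}(a) gives $\E\max_{m,Q}A_m(\mathbf 1_Q)\le Cr^2\log M$. The expected deviation is thus at most $Cr\log M$. By Markov's inequality, the deviation exceeds $\frac12c_2L^{-1/2}$ with probability at most
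\[
Cr\sqrt L\log M\le CM^{-1/(2D)}\log M .
\]
Together with \eqref{eq:mean}, this proves the lemma.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:hide}]
There are $O(\log M)$ levels in $\mathcal I$. With probability at least $1-CM^{-1/(3D)}$, Lemma~\ref{lem:scale} holds at all of them and $\max_m|y_m|\le\log M$. We work on this event.

Put $\alpha_j=1$ if $\gamma=\frac12$, and $\alpha_j=L_j^{-\gamma/2}$ if $\gamma<\frac12$. Let $\mathcal K\subset\R^M$ be the set of vectors $(A_m(h))_{m\le M}$ with
\[
h=\sum_{j\in\mathcal I}\alpha_j2^{-js}h_j,\qquad h_j\text{ a layer of level }j .
\]
This set is compact and convex, and its support function is $\sum_j\alpha_j2^{-js}F_j(\lambda)$. Since $2^{-js}=M^{-\gamma}L_j^\gamma$, the support function is at least
\[
cM^{-\gamma}\sum_m|\lambda_m|\sum_{j\in\mathcal I}\alpha_jL_j^\gamma\min\{1,Y_mL_j^{-1/2}\}.
\]
If $\gamma<\frac12$, there is a level in $\mathcal I$ with $Y_m^2\le L_j<2^{D-2}Y_m^2$. It contributes at least $cY_m^\gamma\ge c|y_m|$ to the inner sum. If $\gamma=\frac12$, at least $c\log M$ levels in $\mathcal I$ satisfy $L_j\ge Y_m^2$, and each contributes $Y_m\ge|y_m|$.

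In both cases the support function is at least $c_3\epsilon_M\langle\lambda,y\rangle$ for every $\lambda$. By the separation theorem, $c_3\epsilon_My\in\mathcal K$. Take a corresponding function and divide it by $c_3$.

The bound on $\|h\|_{\Cs}$ follows from \eqref{eq:layers}, since $\alpha_j\le1$. The bound on $\|h\|_\infty$ follows from $\sum_{j\in\mathcal I}2^{-js}\le CM^{-\gamma(1-1/D)}$. If $s=1$ and $D\ge5$, then $\gamma<\frac12$ and $\|\nabla h\|_\infty\le C\sum_{j\in\mathcal I}\alpha_j\le C$. This proves the proposition and completes the proof of Theorem~\ref{thm:main}.
\end{proof}

\section{Examples}\label{app:ex}
\subsection{Proof of Corollary \ref{cor:lip}}
The Lipschitz norm dominates a multiple of the $\mathcal C^1$ norm, so the upper bounds follow from the case $s=1$ above. The functions $g$ constructed in Appendix~\ref{app:lower} have bounded gradients in the cases needed. For $D\le4$ use the single layer $2^{-j}h_j$. For $D\ge5$ use $\epsilon_Mke_k-h$, with $\epsilon_Mk^2\le1$ and the last part of Proposition~\ref{prop:hide}. \qed

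\subsection{Proof of Corollary \ref{cor:min}}
Let $f=0$, let $\mu_0$ be uniform, and put
\[
\Sigma=\big(1+\tfrac12k^{-s}e_k\big)\Id,\qquad\sigma=\Sigma^{1/2},\qquad k=\big\lceil(\kappa\epsilon_M)^{-1/(s+1)}\big\rceil,
\]
where $\kappa\in(0,1)$ will be a small constant. Since $s\ge1$, the hypotheses hold with $R$ and $\Lambda$ independent of $k$.

Take $h$ from Proposition~\ref{prop:hide}, and put $\kappa'=\frac12k^{-s-1}\epsilon_M^{-1}\le\kappa$. The matrix $(1+\kappa'h)\Id$ has the same $M$ path integrals as $\Sigma$. For small $\kappa$ it belongs to $\mathcal H^s_R$, and its seminorm is at most $C\kappa$.

A minimizer of least seminorm therefore has seminorm at most $C\kappa$. Its entries have Fourier coefficients of modulus at most $C\kappa k^{-s}$ at the frequency $(k,0,\dots,0)$. The corresponding coefficient of $\Sigma_{11}$ is $k^{-s}/4$. For small $\kappa$, the $L^2$ error is at least $k^{-s}/8\ge c\,\epsilon_M^{s/(s+1)}$. \qed

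\end{document}
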